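# A Short Proof of the Duality Theorem for the Nearest Euclidean Distance Matrix with Low Embedding Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of finding the nearest Euclidean Distance Matrix (EDM) of embedding dimension at most $r$ is nonconvex. Its Lagrangian dual function is evaluated by projecting onto a cone, and there may be several projections. Qi and Yuan proved that, at a dual optimum, some convex combination of the projections has zero diagonal. They also proved that if one of the projections itself has zero diagonal, then it gives a globally nearest EDM and the duality gap vanishes. We prove this theorem from the existence of nearest points, one separating hyperplane and the triangle inequality. The proof needs no eigenvalues, projection formulas, directional derivatives or subdifferentials.

**AMS subject classifications.** 49N15, 90C26, 90C46

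**Keywords:** Euclidean distance matrix, Lagrangian duality, metric projection, low-rank approximation.

## 1 Introduction

Noisy measurements of squared distances rarely fit a configuration of points in the plane or in space, so one looks for the closest data that do. Qi and Yuan [10, Thm. 4.2] showed how a convex dual problem can certify that such a fit is globally optimal. This paper gives a simpler proof of their theorem. We first set up the problem and then compare the proofs.

**(a) The problem.** Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm. We write $\operatorname{diag}(Y)$ for the vector of diagonal entries of $Y$, and $\operatorname{Diag}(y)$ for the diagonal matrix with entries $y$. Fix any $D\in\mathcal S^n$ and any positive integer $r$. Let $\mathcal E^n(r)$ consist of the matrices $(\|p_i-p_j\|^2)_{i,j}$ with $p_1,\dots,p_n\in\mathbb R^r$. The problem is

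$$
\min\ \|Z-D\|^2/2\quad\text{s.t.}\quad Z\in\mathcal E^n(r). \tag{1}
$$

Let $e$ be the all-ones vector, let $J:=I-ee^T/n$, and put

$$
\mathcal K:=\{Y\in\mathcal S^n:\ JYJ\succeq0,\ \operatorname{rank}(JYJ)\le r\}.
$$

By the criterion of Schoenberg [11] and Young and Householder [12], recalled in Sect. 2, the substitution $Y=-Z$ turns (1) into

$$
v_p:=\min\ f(Y):=\|Y+D\|^2/2\quad\text{s.t.}\quad Y\in\mathcal K,\ \ \operatorname{diag}(Y)=0. \tag{2}
$$

**(b) The Lagrangian dual.** Define

$$
L(Y,y):=f(Y)-\langle\operatorname{diag}(Y),y\rangle,\qquad \theta(y):=-\min_{Y\in\mathcal K}L(Y,y).
$$

The dual problem is

$$
v_d:=\max_{y\in\mathbb R^n}\ -\theta(y). \tag{3}
$$

Let $X(y):=-D+\operatorname{Diag}(y)$, and let $\Pi(y)$ be the set of all points of $\mathcal K$ nearest to $X(y)$. In the notation of [10], $\mathcal K$ is $\mathcal K^n_+(r)$ and $\Pi(y)$ is $\Pi^B_{\mathcal K^n_+(r)}(X(y))$.

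The theorem makes two assertions about a solution $\bar y$ of (3). The first is that $0\in\operatorname{diag}(\operatorname{conv}\Pi(\bar y))$. The second is that, if a member of $\Pi(\bar y)$ has zero diagonal, then it solves (2) and $v_p=v_d$. The second assertion follows from the usual Lagrangian sufficiency argument (see Everett [4]). The work lies in the first.

**(c) Earlier proofs.** Qi and Yuan compute the subdifferential $\partial\theta$. They reduce projection onto $\mathcal K$ to projection onto low-rank positive semidefinite matrices, using a Householder transformation and a formula of Hayden and Wells [7]. They then apply Gao's spectral and subdifferential formulas [5] and a chain rule. Grussler, Rantzer and Giselsson [6, Thm. 2] obtain a related result for low-rank approximation with convex constraints, through conjugate functions and singular values.

The shortest earlier derivation we know is contained in the work of Hou, Tang, Toh and Wang [8, Props. 1 and 2] on general affine-constrained proximal problems. Their work already shows that the matrix structure is inessential. It also proceeds by computing $\partial\theta$, for which it quotes two theorems. One gives local uniform compactness of the sets of Lagrangian minimizers. The other is a rule of Danskin type (cf. [2]) for the subdifferential of a maximum. That rule assumes a compact index set, so its proof has to be revisited for an unbounded set such as $\mathcal K$; see [8, Remark 2].

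**(d) Approach and contribution.** We do not compute $\partial\theta$. If the first assertion fails, a hyperplane cuts $\mathcal K$ into two parts, one of which is strictly farther from $X(\bar y)$ than the other. We move $\bar y$ along the normal by a third of the difference between the two distances. By the triangle inequality the nearest points stay in the nearer part, and this makes the dual value increase.

The plan of separating and then taking an improving step is classical in Chebyshev approximation on compact sets; see Kolmogorov [9] and Cheney [1, Chp. 3]. Our contribution is to carry it out on the unbounded set $\mathcal K$ by comparing two distances. A single inequality, (6) below, takes the place of the spectral analysis in [10] and of both theorems quoted in [8]. The proof of the theorem does not even use the convexity or continuity of $\theta$.

**(e) Organization of the paper.** Sect. 2 proves the few elementary facts we need. Sect. 3 proves the theorem (Thm. 3.2). It also gives short proofs of the two companion results in [10], on dual attainment and on an eigenvalue criterion, neither of which is used for the theorem. Sect. 4 concludes.

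## 2 Preliminaries

Write $\operatorname{dist}(X,\mathcal C):=\inf_{Y\in\mathcal C}\|Y-X\|$. We use two textbook facts about finite-dimensional Euclidean spaces.

**Lemma 2.1**

(i) *If $\mathcal C$ is nonempty and closed, then the points of $\mathcal C$ nearest to a given $X$ form a nonempty compact set.*

(ii) *If $S$ is nonempty and compact and $0\notin\operatorname{conv}S$, then some unit vector $h$ satisfies $\langle s,h\rangle<0$ for all $s\in S$.*

**Proof.** (i) Minimize $\|Y-X\|$ over the intersection of $\mathcal C$ with a closed ball about $X$ that meets $\mathcal C$.

(ii) The set $\operatorname{conv}S$ is compact by Carathéodory's theorem, so it has a point $g\ne0$ of least norm. For $s\in S$ and all $\tau\in[0,1]$ we have $\|g+\tau(s-g)\|^2\ge\|g\|^2$, which forces $\langle s,g\rangle\ge\|g\|^2$. Take $h=-g/\|g\|$. $\square$

The set $\mathcal K$ contains $0$. It is closed, because positive semidefiniteness and an upper bound on the rank are closed conditions. Completing the square gives

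$$
L(Y,y)=\|Y-X(y)\|^2/2+\|D\|^2/2-\|X(y)\|^2/2 .
$$

Hence the minimizers of $L(\cdot,y)$ over $\mathcal K$ are the members of $\Pi(y)$, a nonempty compact set by Lemma 2.1(i). In other words, $\theta$ is finite and

$$
L(Y,y)\ge-\theta(y)\quad\text{for all }Y\in\mathcal K,\quad\text{with equality exactly when }Y\in\Pi(y). \tag{4}
$$

For completeness, we recall why (1) and (2) are equivalent. If $Z_{ij}=\|p_i-p_j\|^2$ and $P\in\mathbb R^{n\times r}$ has rows $p_i^T$, then $\operatorname{diag}(Z)=0$ and $-JZJ=2(JP)(JP)^T$. Thus $-Z$ is feasible for (2). Conversely, if $-Z$ is feasible, write $-JZJ=2PP^T$ with $P\in\mathbb R^{n\times r}$. Evaluate both quadratic forms at the difference of the $i$th and $j$th coordinate vectors, which $J$ fixes. This gives $Z_{ij}=\|p_i-p_j\|^2$.

## 3 Lagrangian Duality for (2)

We begin with [10, Prop. 4.1], which ensures that a dual solution exists. One test matrix suffices to prove it.

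**Proposition 3.1** *Every level set $\{y:\theta(y)\le c\}$ is compact. In particular, (3) has a solution.*

**Proof.** Given $y$, put $s:=\|y\|/\sqrt n$ and $Y:=(ey^T+ye^T)/(2n)$. Then $JYJ=0$, so $Y\in\mathcal K$. Also $\operatorname{diag}(Y)=y/n$ and $\|Y\|\le s$. Therefore

$$
\theta(y)\ge-L(Y,y)\ge s^2-(s+\|D\|)^2/2,
$$

which tends to infinity with $s$. So the level sets are bounded. They are closed because $\theta$ is a supremum of affine functions. $\square$

We now prove the main theorem.

**Theorem 3.2** (Qi and Yuan [10, Thm. 4.2]) *Let $\bar y$ solve (3). Then*

$$
0\in\operatorname{diag}\big(\operatorname{conv}\Pi(\bar y)\big). \tag{5}
$$

*If in addition some $\bar Y\in\Pi(\bar y)$ has $\operatorname{diag}(\bar Y)=0$, then $\bar Y$ is a global solution of (2), $-\bar Y$ is a global solution of (1), and $v_p=v_d$.*

**Proof.** Suppose that (5) fails. Since $\operatorname{diag}$ is linear, Lemma 2.1(ii) applies to $S=\operatorname{diag}(\Pi(\bar y))$. It gives a unit vector $h$ such that $\Pi(\bar y)$ is disjoint from

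$$
\mathcal F:=\{Y\in\mathcal K:\ \langle\operatorname{diag}(Y),h\rangle\ge0\}.
$$

The set $\mathcal F$ is closed and contains $0$, so it has a point nearest to $X(\bar y)$. That point is not in $\Pi(\bar y)$. Hence, with $d:=\operatorname{dist}(X(\bar y),\mathcal K)$,

$$
\operatorname{dist}(X(\bar y),\mathcal F)=d+3t\quad\text{for some }t>0 .
$$

Put $y:=\bar y+th$ and take any $Y\in\Pi(y)$. Since $\|X(y)-X(\bar y)\|=t$, the triangle inequality gives

$$
\|Y-X(\bar y)\|\le\operatorname{dist}(X(y),\mathcal K)+t\le d+2t. \tag{6}
$$

Thus $Y\notin\mathcal F$, that is, $\langle\operatorname{diag}(Y),h\rangle<0$. By (4),

$$
-\theta(y)=L(Y,y)=L(Y,\bar y)-t\langle\operatorname{diag}(Y),h\rangle>L(Y,\bar y)\ge-\theta(\bar y).
$$

This contradicts the optimality of $\bar y$ and proves (5).

Now let $\bar Y\in\Pi(\bar y)$ have zero diagonal, so that it is feasible for (2). For every feasible $Y$, (4) gives

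$$
f(Y)=L(Y,\bar y)\ge-\theta(\bar y)=L(\bar Y,\bar y)=f(\bar Y).
$$

Hence $\bar Y$ solves (2), $-\bar Y$ solves (1), and $v_p=f(\bar Y)=-\theta(\bar y)=v_d$. $\square$

Eigenvalues enter only when one wants to test whether $\Pi(\bar y)$ is a single point, as in [10, Cor. 4.3]. For this we use the Eckart–Young theorem [3] in the following form. If the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix satisfy $\sigma_{r+1}=0$ or $\sigma_r>\sigma_{r+1}$, then its singular value decomposition truncated after $r$ terms is the unique nearest matrix of rank at most $r$.

**Corollary 3.3** *Let $\bar y$ solve (3). If $\Pi(\bar y)=\{\bar Y\}$, then $\bar Y$ solves (2) and $v_p=v_d$. This is the case whenever $r<n$ and the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $JX(\bar y)J$ satisfy $\lambda_{r+1}\le0$ or $\lambda_r>\lambda_{r+1}$.*

**Proof.** If $\Pi(\bar y)=\{\bar Y\}$, then (5) says that $\operatorname{diag}(\bar Y)=0$, and Thm. 3.2 applies.

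For the last statement, put $X:=X(\bar y)$ and $A:=JXJ$. The map $Y\mapsto JYJ$ is an orthogonal projector on $\mathcal S^n$. So, for $Y\in\mathcal K$ and $G:=JYJ$,

$$
\|Y-X\|^2=\|G-A\|^2+\|(Y-G)-(X-A)\|^2. \tag{7}
$$

Split $A=A_+-A_-$ into its positive and negative spectral parts, and let $A_r$ be the truncation of $A_+$ after $r$ terms. We have

$$
\|G-A\|^2=\|G-A_+\|^2+2\langle G,A_-\rangle+\|A_-\|^2,\qquad \langle G,A_-\rangle\ge0=\langle A_r,A_-\rangle .
$$

By the Eckart–Young theorem for $A_+$, it follows that $\|G-A\|\ge\|A_r-A\|$, with equality only for $G=A_r$. Since $Ae=0$, we have $JA_rJ=A_r$. Hence $A_r+X-A$ lies in $\mathcal K$ and is the only minimizer of (7). $\square$

Three remarks show the scope of Thm. 3.2 and its proof.

(i) *Both assertions have converses.* Suppose that (5) holds at some $\bar y$, say $\sum_j\alpha_j\operatorname{diag}(Y_j)=0$ for a convex combination of matrices $Y_j\in\Pi(\bar y)$. Then $\bar y$ solves (3), because for every $y$,

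$$
-\theta(y)\le\sum_j\alpha_jL(Y_j,y)=\sum_j\alpha_jL(Y_j,\bar y)=-\theta(\bar y).
$$

Next suppose that $\bar y$ solves (3) and $v_p=v_d$. Problem (2) has a solution $Y^*$ by Lemma 2.1(i), and $L(Y^*,\bar y)=v_p=-\theta(\bar y)$. By (4), $Y^*$ is a member of $\Pi(\bar y)$ with zero diagonal (cf. [8, Prop. 1]).

(ii) *The convex hull in (5) cannot be dropped.* Take $n=3$, $r=1$, $D=ee^T-I$ and $\bar y=e/2$, so that $X(\bar y)=\tfrac32J-\tfrac12ee^T$. In (7) we have $G=\mu uu^T$ with $\mu\ge0$ and a unit vector $u\perp e$, and $\|G-A\|^2=\mu^2-3\mu+\tfrac92$. Hence

$$
\Pi(\bar y)=\{\tfrac32uu^T-\tfrac12ee^T:\ \|u\|=1,\ u\perp e\}.
$$

Averaging over an orthonormal basis of $e^\perp$ gives $\tfrac34J-\tfrac12ee^T$, whose diagonal is zero. So $\bar y$ solves (3), by (i). A single member with zero diagonal would require three numbers $u_i=\pm1/\sqrt3$ with sum zero, which is impossible. By (i) again, this instance has a nonzero duality gap.

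(iii) *The subdifferential formula follows from the same argument.* By definition, $b\in\partial\theta(\bar y)$ means that $\bar y$ minimizes $\theta(y)-\langle b,y\rangle$. This function is obtained by replacing $\operatorname{diag}(Y)$ with $\operatorname{diag}(Y)-b$ in $L$, which leaves $\Pi(y)$ unchanged. The proofs of (5) and of its converse go through with the same replacement. The only difference is that $\mathcal F$ may be empty, in which case any $t>0$ works. Thus $\partial\theta(\bar y)=\operatorname{diag}(\operatorname{conv}\Pi(\bar y))$ for every $\bar y$, which is [10, Eq. (33)].

## 4 Conclusion

The duality theorem of Qi and Yuan follows from comparing the distance to $\mathcal K$ with the distance to the part of $\mathcal K$ lying in a half-space. The argument uses only that $\mathcal K$ is closed and contains $0$. The spectral description of the projections in [10] remains the way to compute them, but the theorem does not depend on it.
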